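\documentclass[11pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\vspace{0.5em}\noindent{\bf Proof of #1.}}

\begin{document}

\begin{center}
{\Large\bf Converging and diverging again in finite interacting tempering}

\vspace{1.2em}
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\vspace{1em}

\begin{abstract}
Interacting tempering is an adaptive Markov chain Monte Carlo algorithm. Barta showed that for targets with simple support and exponentially bounded likelihood ratios it forgets its starting distribution in order $n\log n$ steps, although convergence may take time exponential in the dimension $n$. We show that under the same assumptions convergence can also be lost after it has been reached. Given any finite pattern of good and bad periods on a logarithmic time scale, we construct a target on $[q]^n$, with $q$ a large constant depending on the pattern, for which the algorithm with single-site Metropolis moves and a uniform start follows that pattern. Its output is within $2^{-n}$ of the target in total variation throughout the good periods, and at distance at least $1-2^{-n}$ throughout the bad ones. If the kernel at the lowest temperature is replaced by a suitable reversible kernel with bounded mixing time, then the distance can follow any continuous curve to any fixed accuracy, over an exponential range of times and with $q$ depending on the curve and the accuracy. This second result also holds for the joint law of all the chains.
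\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) algorithm is usually run in two stages. One waits until the law of the chain is close to the target $\pi$, and then uses what comes afterwards. The justification is that the total variation distance of a time-homogeneous Markov chain from its stationary distribution never increases. This is essentially the only constraint on the shape of the convergence curve: Teyssier \cite{Teyssier} shows that every cutoff profile occurs.

For \emph{adaptive} algorithms that justification is not available. A badly chosen adaptation rule can destroy ergodicity \cite{RR}, and Chimisov, {\L}atuszy\'nski and Roberts \cite{CLR} design a rule that repeatedly lets a process approach its target and then pushes it away. \emph{Interacting tempering} \cite{FMP}, a simplified form of the equi-energy sampler \cite{KZW}, is much better behaved. It runs one chain per temperature, and each chain takes proposals from the history of the next hotter one. Its adaptation diminishes, and it converges to the right limit \cite{FMP}. Under various regularity conditions, upper bounds on the error of these samplers are given in \cite{AW,PS}. Lower bounds on their convergence time are given in \cite{SW,EL}, and on their asymptotic variance in \cite{Atchade}.

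Barta \cite{Barta} studied interacting tempering with $n+1$ temperatures on a finite space of dimension $n$. He proved that under a mild assumption, called (A), the process forgets its starting distribution in $O(n\log n)$ steps. He also gave a cautionary example, a needle in a haystack, that satisfies (A) and needs exponential time to converge. He observed that his theorem reduces the study of convergence to that of the process started in its limiting distribution, and he left this warm start problem open. The lower bounds in \cite{Barta,EL,SW} all say that convergence comes late. They leave room for the hope that it is kept once it has come.

In this work we show that it need not be kept, and that the cautionary example can be pushed to an arbitrary convergence curve. Our examples satisfy (A) and live on $[q]^n$, where $q$ is a large constant that depends on the curve to be produced. Theorem \ref{thm:pattern} uses Barta's algorithm unchanged, with single-site Metropolis moves. From a uniform start, the distance of the output from $\pi$ alternates between at most $2^{-n}$ and at least $1-2^{-n}$, in any prescribed finite pattern of exponentially long periods. Theorem \ref{thm:profile} uses a specially chosen reversible kernel at the lowest temperature. It produces any continuous curve up to a fixed error, both for the output and for the joint law of all $n+1$ chains. By Barta's theorem, these statements about laws extend to every starting distribution, the warm start included, at the cost of his error parameter. We know of no earlier example in which interacting tempering, after its burn-in, comes close to its target and then moves to nearly maximal distance from it.

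Sections \ref{sec:ass} and \ref{sec:alg} fix the assumptions and the algorithm, and section \ref{sec:res} states the results. Section \ref{sec:tools} collects estimates that hold for all our targets. The two examples are constructed in sections \ref{sec:one} and \ref{sec:two}. Section \ref{sec:diag} draws a consequence for convergence diagnostics.

\section{Assumptions}
\label{sec:ass}

Throughout, $\X=[q]^n$ with $[q]=\{1,\dots,q\}$, and $U$ is the uniform distribution on $\X$. Two states are neighbors if they differ in exactly one coordinate, and $\partial A$ is the set of states outside $A$ with a neighbor in $A$. A target is a family of distributions, one for each large $n$, with $q$ fixed. All our targets have the form
\begin{equation}
\label{eq:model}
\pi(x)\propto g(x)^n,\qquad g:\X\to[1,\Gamma],\qquad \Gamma:=q^2 .
\end{equation}

Assumption (A) of \cite{Barta} has two parts. The first asks for a chain with stationary distribution $U$ that can be coupled in $O(n\log n)$ steps. The random scan Gibbs sampler on $[q]^n$ is such a chain \cite[section 3]{Barta}. The second asks that $\pi(x)/\pi(x')\le e^{nD}$ for all $x,x'$, with $D$ independent of $n$. So every target of the form (\ref{eq:model}) satisfies (A), with $D=2\log q$.

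We write $\D(\cdot)$ for the law of a random element, $\|\cdot\|$ for the total variation distance (with values in $[0,1]$), and $\eta(\psi)$ for the integral of a function $\psi$ against a measure $\eta$.

\section{The algorithm}
\label{sec:alg}

Fix an interaction probability $v\in(0,1)$ and an error parameter $\epsilon\in(0,1)$. The process $X_t=(X_t^{(0)},\dots,X_t^{(n)})$ has $n+1$ \emph{levels}, and level $j$ targets $\pi_j\propto g^j$. Thus $\pi_0=U$ and $\pi_n=\pi$. Put $\Pi:=\pi_0\otimes\dots\otimes\pi_n$.

Each level has a local kernel $P^{(j)}$ with unique stationary distribution $\pi_j$. We always take the random scan Gibbs sampler for $P^{(0)}$. For $j\ge1$ the standard choice is the lazy single-site Metropolis kernel $M_j$. From $x$ it holds with probability $1/2$. Otherwise it proposes a uniformly chosen neighbor $x'$ and accepts it with probability $1\wedge(g(x')/g(x))^j$.

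The burn-in times are those of \cite{Barta}. With $\lambda:=v/\Gamma$, they are $t_j:=G_0+jG$, where
\[
G_0:=\big\lceil(3+2\log(1/\epsilon))\,n\log n\big\rceil,\qquad
G:=\Big\lceil\log\Big(\frac{n+1}{\epsilon}\Big)\Big/\log\Big(\frac1{1-\lambda}\Big)\Big\rceil .
\]
For $t\ge t_j$, let $\eta_{j,t}$ be the empirical distribution of $X^{(j)}_{t_j},\dots,X^{(j)}_t$. For $t<t_j$ it is convenient to let $\eta_{j,t}$ be the point mass at $X^{(j)}_t$. For a distribution $\eta$, let $Q_\eta$ be the kernel that, from $x$, proposes $x'\sim\eta$ and accepts it with probability $1\wedge g(x')/g(x)$. Put
\[
K_{j,\eta}:=(1-v)P^{(j)}+vQ_\eta .
\]

\vspace{0.3em}
{\bf The algorithm:} Level $0$ is a Markov chain with kernel $P^{(0)}$. Level $j\ge1$ rests until time $t_{j-1}$. For $t\ge t_{j-1}$ it draws $X^{(j)}_{t+1}$ from $K_{j,\eta_{j-1,t}}(X^{(j)}_t,\cdot)$, using fresh randomness. A step that uses $P^{(j)}$ is a \emph{local move}, and a step that uses $Q$ is a \emph{cross-temperature move}. $\Box$

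\vspace{0.5em}
Barta's forgetting theorem \cite[Theorem 1]{Barta} states that, for any choice of $P^{(1)},\dots,P^{(n)}$ and any starting distributions $\mu,\mu'$ on $\X^{n+1}$,
\begin{equation}
\label{eq:forget}
\|\D_\mu(X_t)-\D_{\mu'}(X_t)\|\le\epsilon\qquad\mbox{for all }t\ge t_n .
\end{equation}
Here $t_n=O(n\log n)$. Unless a subscript says otherwise, the process has the \emph{uniform start} $U^{\otimes(n+1)}$.

\section{Main results}
\label{sec:res}

\begin{theorem}
\label{thm:pattern}
Let $I_0$ and $I_1$ be disjoint compact subsets of $[0,1]$. There are an integer $q$, constants $a,b>0$ and a target $\pi$ on $[q]^n$ satisfying (A) with the following property. Run the algorithm from the uniform start, with $P^{(j)}=M_j$ for $1\le j\le n$. Then for all large $n$ and all integer times $t=e^{(a+by)n}$,
\[
\|\D(X^{(n)}_t)-\pi\|\le2^{-n}\quad\mbox{if }y\in I_0,\qquad\quad
\|\D(X^{(n)}_t)-\pi\|\ge1-2^{-n}\quad\mbox{if }y\in I_1 .
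\]
The same two bounds hold for $\E\|\eta_{n,t}-\pi\|$.
\end{theorem}

\begin{theorem}
\label{thm:profile}
Let $f:[0,1]\to[0,1]$ be continuous and let $\delta\in(0,1)$. There are an integer $q$, a constant $b>0$, a target $\pi$ on $[q]^n$ satisfying (A), and a $\pi$-reversible kernel $P^{(n)}$ whose mixing time is bounded in $n$, with the following property. Run the algorithm from the uniform start, with this $P^{(n)}$ and with $P^{(j)}=M_j$ for $1\le j<n$. Then for all large $n$ and all integer times $t=e^{byn}$ with $y\in[\delta,1]$,
\[
f(y)-\delta\;\le\;\|\D(X^{(n)}_t)-\pi\|\;\le\;\|\D(X_t)-\Pi\|\;\le\;f(y)+\delta .
\]
\end{theorem}

\begin{remark}
By (\ref{eq:forget}), the bounds on the laws hold for every starting distribution if $2^{-n}$ and $\delta$ are increased by $\epsilon$. In particular they hold for the warm start $\Pi$. So the quantity $\|\D_\Pi(X_t)-\Pi\|$, which is the term left to be bounded in \cite[Remark 5]{Barta}, can follow any continuous curve up to an error $\delta+\epsilon$.
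\end{remark}

\begin{remark}
Let $d(t):=\|\D(X_t^{(n)})-\pi\|$. Theorem \ref{thm:pattern} excludes even a weak substitute for monotonicity. Under (A) there is no general bound $d(t')\le F(d(t))$ for $t'\ge t\ge t_n$ with $F$ nondecreasing and $F(0+)<1$, even if $F$ may depend on $q,D,v$ and $\epsilon$.
\end{remark}

\begin{remark}
The constant $q$ is very large, and we make no claim about $q=2$ or about the spin systems listed in \cite{Barta}. The kernel $P^{(n)}$ of Theorem \ref{thm:profile} is allowed in the framework of \cite{Barta}, but it is not a single-site kernel. We do not know whether, for fixed $D$, the \emph{joint} distance can fall to $o(1)$ after the burn-in and later return to $1-o(1)$.
\end{remark}

\section{From one level to the next}
\label{sec:tools}

In this section $\pi$ is any target of the form (\ref{eq:model}), and times satisfy $t\le q^n$. We write $A\lesssim B$ if $A\le n^cB$ for all large $n$, where $c$ and the threshold for $n$ depend only on the fixed parameters. Put
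\[
H:=\{x:g(x)=1\},\qquad m_j(x):=g(x)^jU(x),\qquad \bar m_j:=m_j(H^c).
\]
The set $H$ is the haystack, and $m_j$ is $\pi_j$ without its normalization. Our first lemma extends \cite[Lemma 4]{Barta} and the hitting time argument that follows it.

\begin{lemma}
\label{lem:dom}
For all $j,t,x$ we have $\PP\{X^{(j)}_t=x\}\le m_j(x)$, and hence $\E\,\eta_{j,t}(x)\le m_j(x)$. If levels $0,\dots,j$ use single-site kernels, then the probability that one of them visits a set $A$ by time $t$ is at most $(n+1)\big(U(A)+t\,m_j(\partial A)\big)$.
\end{lemma}

\pf{Lemma \ref{lem:dom}}
A cross-temperature move from $x$ is accepted with probability at least $1/g(x)$. Therefore
\begin{equation}
\label{eq:Qup}
Q_\eta(x',x)\le\big(1-1/g(x)\big)\one_{\{x'=x\}}+\eta(x).
\end{equation}
We use induction on $j$ and then on $t$. If $j=0$ or $t\le t_{j-1}$, the law of $X_t^{(j)}$ is $U\le m_j$. A local move preserves $m_j$. By (\ref{eq:Qup}), the mass at $x$ after a cross-temperature move is at most $(1-1/g(x))m_j(x)+m_{j-1}(x)=m_j(x)$. This proves the first statement.

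A cross-temperature move can only copy a state visited earlier. So the first visit to $A$ by any of the levels $0,\dots,j$ occurs at time $0$ or by a local move from $\partial A$. Since $m_i\le m_j$ for $i\le j$, a union bound finishes the proof. $\Box$

\vspace{0.5em}
Next we compare each level with the stationary distribution of its current kernel. This is the usual approach to interacting samplers \cite{DMD,FMP}; what we need is its dependence on $n$. As for any independence sampler with bounded weights \cite{MT}, we have $K_{j,\eta}(x,\cdot)\ge\lambda\eta$. So $K_{j,\eta}$ contracts total variation by the factor $1-\lambda$ and has a unique stationary distribution $\Phi_j(\eta)$. Put
\[
\Phi_{j,t}:=\Phi_j(\eta_{j-1,t}),\qquad \bar\Phi_{j,t}:=\frac1t\sum_{s=1}^t\Phi_{j,s},\qquad \Phi_{0,t}=\bar\Phi_{0,t}:=U .
\]
Let $\F_j$ be generated by the entire paths of levels $0,\dots,j$, and let $\F_{-1}$ be trivial. Given $\F_{j-1}$, level $j$ is a time-inhomogeneous Markov chain.

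\begin{lemma}
\label{lem:track}
For all $j$, all $t\ge1$ and all $A\subset\X$,
\begin{align}
\|\D(X^{(j)}_t\mid\F_{j-1})-\Phi_{j,t}\|&\lesssim1/t,\label{eq:track1}\\
\E\big[\,|\eta_{j,t}(A)-\bar\Phi_{j,t}(A)|\;\big|\;\F_{j-1}\big]&\lesssim\sqrt{\bar\Phi_{j,t}(A)/t}+1/t .\label{eq:track2}
\end{align}
\end{lemma}

\pf{Lemma \ref{lem:track}}
Both bounds are trivial for $t<4t_n$, so let $t\ge4t_n$. First let $j\ge1$. Coupling the proposals gives $\|K_{j,\eta}(x,\cdot)-K_{j,\eta'}(x,\cdot)\|\le\|\eta-\eta'\|$, and hence $\|\Phi_j(\eta)-\Phi_j(\eta')\|\le\|\eta-\eta'\|/\lambda$. For $s\ge t/2$ we have $\|\eta_{j-1,s+1}-\eta_{j-1,s}\|\le4/t$. So the left side $d_s$ of (\ref{eq:track1}) at time $s$ satisfies $d_{s+1}\le(1-\lambda)d_s+4/(\lambda t)$. This gives $d_t\le(1-\lambda)^{\lfloor t/2\rfloor}+4/(\lambda^2t)$, which proves (\ref{eq:track1}).

Now work conditionally on $\F_{j-1}$, and let $p_s$ be the probability that $X^{(j)}_s\in A$. For $t_j\le s\le s'$, the covariance of $\one_A(X^{(j)}_s)$ and $\one_A(X^{(j)}_{s'})$ is at most $p_s(1-\lambda)^{s'-s}$. So if $\bar p$ is the mean of $\eta_{j,t}(A)$, its variance is at most $4\bar p/(\lambda t)$. By (\ref{eq:track1}), and because $t_n$ and $\log t$ are polynomially bounded, $|\bar p-\bar\Phi_{j,t}(A)|\lesssim1/t$. This proves (\ref{eq:track2}).

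Level $0$ is stationary and reversible, with absolute spectral gap $1/n$. The same covariance bound therefore holds with $1/n$ in place of $\lambda$. $\Box$

\begin{remark}
For fixed $n$ the errors in this proof tend to zero as $t\to\infty$. Since $\Phi_j$ is continuous and $\Phi_j(\pi_{j-1})=\pi_j$, induction on $j$ shows that $\D(X_t)\to\Pi$. So all our examples do converge in the end.
\end{remark}

The next lemma bounds from below the frequency of a rare set, as long as the levels spend most of their time in the haystack. Call a sequence of sets and positive numbers $(A_0,\ell_0),\dots,(A_J,\ell_J)$ \emph{admissible} if $\ell_0=U(A_0)$ and if, for $1\le j\le J$ and every distribution $\eta$,
\begin{equation}
\label{eq:adm}
\frac{\Phi_j(\eta)(A_j)}{\ell_j}\;\ge\;\frac{\eta(A_{j-1})}{\ell_{j-1}}\cdot\frac{\Phi_j(\eta)(H)}{\eta(g)} .
\end{equation}

\begin{lemma}
\label{lem:grow}
(a) Suppose that $g(x)\ge g_A$ and $P^{(j)}(x,A^c)\le r$ for all $x\in A$. Then (\ref{eq:adm}) holds with $A_{j-1}=A_j=A$ whenever $\ell_j/\ell_{j-1}\le g_A/(1+rg_A/v)$. In particular, if $r\le1/g_A$, we may take $\ell_j/\ell_{j-1}=vg_A/2$.

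(b) For all large $n$, every admissible sequence and all $t\ge1$,
\[
\E\Big(1-\frac{\eta_{J,t}(A_J)}{\ell_J}\Big)_+\le2\sum_{j=1}^J\bar m_j+\frac{4^n}{\sqrt{t\ell_*}},\qquad\mbox{where }\ell_*:=\min_{0\le j\le J}\ell_j .
\]
\end{lemma}

\pf{Lemma \ref{lem:grow}}
(a) Let $\Phi:=\Phi_j(\eta)$. From $x\in A$, a cross-temperature move is accepted with probability at most $\eta(g)/g_A$. From $x\in H$ it is always accepted. Count three disjoint ways of ending a step in $A$: a local move within $A$, a rejected proposal from $A$, and an accepted proposal from $H$. By stationarity,
\[
\Phi(A)\ge\Phi(A)\big(1-r-v\,\eta(g)/g_A\big)+v\,\eta(A)\Phi(H).
\]
Rearranging and using $\eta(g)\ge1$ gives the claim.

(b) Let $e_j(t):=\E(1-\eta_{j,t}(A_j)/\ell_j)_+$. For $x\ge0$ and $x',x''\in[0,1]$ we have $(1-xx'x'')_+\le(1-x)_++(1-x')+(1-x'')$. Also $1-1/\eta(g)\le\eta(g\one_{H^c})$. So (\ref{eq:adm}) gives
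\[
\E\big(1-\Phi_{j,s}(A_j)/\ell_j\big)_+\le e_{j-1}(s)+\E\,\Phi_{j,s}(H^c)+\E\,\eta_{j-1,s}(g\one_{H^c}).
\]
By Lemma \ref{lem:dom} and (\ref{eq:track1}), the last two terms add up to at most $2\bar m_j$ plus an error $\lesssim1/s$. For $x,\bar x\ge0$ we also have
\[
(1-x/\ell)_+\le(1-\bar x/\ell)_++|x-\bar x|/\max(\bar x,\ell).
\]
Apply this with $x=\eta_{j,t}(A_j)$ and $\bar x=\bar\Phi_{j,t}(A_j)$, and use convexity and (\ref{eq:track2}). Since $\ell_*\le1$, we get, with one constant $c$ for all $j$ and $t$,
\[
e_0(t)\le\frac{n^c}{\sqrt{t\ell_*}},\qquad
e_j(t)\le\frac1t\sum_{s=1}^te_{j-1}(s)+2\bar m_j+\frac{n^c}{\sqrt{t\ell_*}} .
\]
(If $t\ell_*<1$ these bounds are trivial.) Now
\begin{equation}
\label{eq:avg}
\frac1t\sum_{s=1}^ts^{-1/2}\le2t^{-1/2},
\end{equation}
so induction gives $e_j(t)\le2\sum_{i=1}^j\bar m_i+3^jn^c(t\ell_*)^{-1/2}$. $\Box$

\vspace{0.5em}
The last lemma covers the levels at which rare sets compete with each other. Let $\CC$ be a partition of $\X$ into \emph{cells} on each of which $g$ is constant. For a signed measure $\sigma$ put $\|\sigma\|_\CC:=\frac12\sum_{C\in\CC}|\sigma(C)|$. Let $\chi_j(x)$ be the probability that $P^{(j)}$ moves $x$ out of its cell, and let $\eta^g(x):=g(x)\eta(x)/\eta(g)$.

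\begin{lemma}
\label{lem:select}
(a) If a finite measure $\phi$ and a distribution $\eta$ are both supported on $\{g\le\Gamma'\}$, then $\|\phi-\phi(\X)\eta^g\|_\CC\le\Gamma'\,\|\phi-\phi Q_\eta\|_\CC$.

(b) For $\Phi=\Phi_j(\eta)$ we have $\|\Phi-\Phi Q_\eta\|_\CC\le\Phi(\chi_j)/v$.
\end{lemma}

\pf{Lemma \ref{lem:select}}
The kernel $Q_\eta$ induces a kernel on the cells in $\{g\le\Gamma'\}$. It fixes $\eta^g$ and contracts total variation by the factor $1-1/\Gamma'$. Hence
\[
\|\phi-\phi(\X)\eta^g\|_\CC\le\|\phi-\phi Q_\eta\|_\CC+(1-1/\Gamma')\,\|\phi-\phi(\X)\eta^g\|_\CC,
\]
which is (a). For (b), stationarity says that $v(\Phi-\Phi Q_\eta)=(1-v)(\Phi P^{(j)}-\Phi)$, and we have $\|\Phi P^{(j)}-\Phi\|_\CC\le\Phi(\chi_j)$. $\Box$

\vspace{0.5em}
To bound $\chi_j$ for Metropolis kernels we will use that, for neighbors $x$ and $x'$,
\begin{equation}
\label{eq:flux}
m_j(x)M_j(x,x')=\frac{m_j(x)\wedge m_j(x')}{2n(q-1)} .
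\end{equation}

\section{A cautionary example with single-site moves}
\label{sec:one}

In this section we prove Theorem \ref{thm:pattern}. Taking the components of a small closed neighborhood of $I_1$, choose
\[
-\tfrac12\le\alpha_1<\beta_1<\dots<\alpha_N<\beta_N\le\tfrac32
\]
so that the intervals $(\alpha_k,\beta_k)$ cover $I_1$ and their closures miss $I_0$. Choose $h\in(0,1/8]$ so that every point of $I_0\cup I_1$ is at distance at least $4h$ from all the $\alpha_k$ and $\beta_k$. Put
\[
\rho:=h/1000,\qquad\gamma(y):=1-\rho(3-y),\qquad W(y):=5\rho^2(1+y).
\]
Time is parametrized as $t=q^{\gamma(y)n}$. That is, $a=(1-3\rho)\log q$ and $b=\rho\log q$. The integer $q\ge\max(N+2,4/v^2)$ will be chosen last.

Let $z:=(1,\dots,1)$ and $R:=\lceil4\rho n\rceil$, and define the subcubes
\[
B:=\{x:x_i=1\mbox{ for }i\le n-R\},\qquad
C_k:=\{x:x_i=k+1\mbox{ for }i\le\lceil\gamma(\alpha_k)n\rceil\},
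\]
for $k=1,\dots,N$. They are disjoint, no two of them contain neighboring states, and $z\in B$. Define
\[
g(x):=\begin{cases}
g_z:=q^{1+20\rho^2}&:\;x=z,\\
g_B:=q^{1+20\rho^2-5\rho}&:\;x\in B\setminus\{z\},\\
g_k:=q^{\gamma(\alpha_k)+W(\beta_k)}&:\;x\in C_k,\\
1&:\;\mbox{otherwise.}
\end{cases}
\]
Outside $H$ we have $q^{1/2}\le g\le q^2$, and $g_B\le q$. The cells are $H$, $B\setminus\{z\}$, $\{z\}$ and the $C_k$. For large $n$ their masses satisfy
\begin{equation}
\label{eq:masses}
\begin{gathered}
m_n(H)\le1,\qquad m_n(B\setminus\{z\})\le1,\qquad m_n(z)=q^{W(3)n},\\
q^{W(\beta_k)n-1}\le m_n(C_k)\le q^{W(\beta_k)n}.
\end{gathered}
\end{equation}

Here is the idea. Nearly all the mass of $\pi$ sits on the needle $z$, which level $0$ does not find in the available time. Level $0$ does find $B$, and the frequency of $B$ grows from level to level, until some level visits $B$ often enough to hit $z$. The longer the run, the smaller the index of that level, and the more levels remain to amplify $z$. In this way $z$ acquires a weight of about $q^{W(y)n}$. This grows steadily with $y$ but stays far below $m_n(z)$. The decoy $C_k$ is invisible until $y=\alpha_k$, and then acquires about its full weight $q^{W(\beta_k)n}$ at once. So it leads when $\alpha_k<y<\beta_k$.

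Call a quantity \emph{negligible} if it is at most $C^nq^{-cn}$ for all large $q$ and all $n\ge n_0(q)$, uniformly in $y$, where $C,c>0$ do not depend on $q$. For $y\in I_0\cup I_1$, define the winning cell $V$ and a number $y_*$ by
\[
(V,y_*):=\begin{cases}(\{z\},\;y-4h)&:\;y\in I_0,\\ (C_k,\;y+h)&:\;y\in I_1\cap(\alpha_k,\beta_k).\end{cases}
\]

\begin{prop}
\label{prop:winner}
Let $t=q^{\gamma(y)n}$ with $y\in I_0\cup I_1$. Then $\PP\{X^{(n)}_t\notin V\}$ and $\E\,\eta_{n,t}(V^c)$ are negligible.
\end{prop}

We split the levels at $j_1:=n-L$, where $L:=\lceil50\rho^2n\rceil$. By (\ref{eq:masses}),
\begin{equation}
\label{eq:rare}
\bar m_j\le q^{-L/2}\,\bar m_n\le(N+2)\,q^{-5\rho^2n}\qquad\mbox{for }j\le j_1 .
\end{equation}
Define the \emph{score} of a set $A$ at time $s$ as $Y_s(A):=\eta_{j_1,s}(g^L\one_A)$, and put $T:=tq^{-\rho hn}$. The proposition rests on the following lemma.

\begin{lemma}
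\label{lem:score}
There are a negligible number $\theta$ and an event $\Omega$, with $\PP(\Omega^c)$ negligible, on which $Y_s(V^c)\le\theta\,Y_s(V)$ for all integers $s\in[T,t]$.
\end{lemma}

\pf{Lemma \ref{lem:score}}
\emph{Step 1: the losing cells.} We find an event $\Omega_0$, with $\PP(\Omega_0^c)$ negligible, such that
\begin{equation}
\label{eq:losers}
\E[Y_s(V^c);\Omega_0]\lesssim q^{W(y_*)n}\qquad\mbox{for all }s\le t .
\end{equation}
Lemma \ref{lem:dom} gives $\E Y_s(A)\le m_n(A)$. By (\ref{eq:masses}) and $W(y_*)\ge0$, this takes care of $H$ and $B\setminus\{z\}$. It also takes care of each $C_i\ne V$ with $\alpha_i<y$, because then $\beta_i\le y-4h\le y_*$.

If $\alpha_i>y$, then $tU(C_i)\le q^{-4\rho hn}$. Since $\partial C_i\subset H$, we have $m_n(\partial C_i)\le nq\,U(C_i)$. By Lemma \ref{lem:dom}, the probability that any level visits $C_i$ by time $t$ is negligible. We exclude such visits from $\Omega_0$.

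It remains to treat $z$ when $y\in I_1$. Let $j_0:=\lfloor\rho(3-y-h)n\rfloor$, and let $\Omega_z\in\F_{j_0}$ be the event that none of the levels $0,\dots,j_0$ visits $z$ by time $t$. We have $m_j(\partial\{z\})\le nq\,g_B^jq^{-n}$ and $t\,g_B^{j_0}q^{-n}\le q^{-\rho hn}$. So $\PP(\Omega_z^c)$ is negligible by Lemma \ref{lem:dom}, and we require $\Omega_0\subset\Omega_z$. Let
\[
p_j(s):=\PP\big(\{X^{(j)}_s=z\}\cap\Omega_z\big),\qquad p_j^*:=\max_{s\le t}p_j(s).
\]
Then $p^*_{j_0}=0$. For $j>j_0$ and $t_{j-1}\le s<t$, condition on $\F_{j-1}$ and use (\ref{eq:Qup}) and Lemma \ref{lem:dom} to get
\[
p_j(s+1)\le(1-v/g_z)\,p_j(s)+v\,p^*_{j-1}+m_j(\partial\{z\}).
\]
For $s\le t_{j-1}$ we have $p_j(s)\le q^{-n}\le m_j(\partial\{z\})$. Hence $p_j^*\le g_z\big(p^*_{j-1}+m_j(\partial\{z\})/v\big)$. Iterating from $j_0$ to $j_1$,
\[
\E[Y_s(\{z\});\Omega_z]\le g_z^Lp^*_{j_1}\lesssim q^{-n}g_z^n(g_B/g_z)^{j_0}=q^{20\rho^2n-5\rho j_0}\lesssim q^{W(y+h)n}.
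\]
This proves (\ref{eq:losers}).

\vspace{0.3em}
\emph{Step 2: the winning cell.} Let $c_1:=(1-v)/(2e)$ and $c_2:=c_1v/4$. We show that, uniformly in $s\in[T/2,t]$,
\begin{equation}
\label{eq:winner}
\PP\big\{Y_s(V)<c_2^n\,q^{W(y_*+2h)n}\big\}\quad\mbox{is negligible.}
\end{equation}
By Lemma \ref{lem:grow}(b), (\ref{eq:rare}) and Markov's inequality, it suffices to find an admissible sequence that ends with $A_{j_1}=V$, for which $1/(T\ell_*)$ is negligible and
\begin{equation}
\label{eq:need}
g(V)^L\,\ell_{j_1}\ge(c_1v/2)^n\,q^{W(y_*+2h)n-1}.
\end{equation}
Here $g(V)$ is the value of $g$ on $V$. Indeed, we then have $\eta_{j_1,s}(V)\ge\ell_{j_1}/2$ outside an event of negligible probability.

Suppose first that $V=C_k$. For $j\ge1$, the kernel $M_j$ leaves $C_k$ with probability at most $1/g_k$. So $A_j:=C_k$ and $\ell_j:=U(C_k)(vg_k/2)^j$ are admissible by Lemma \ref{lem:grow}(a). Here $T\ell_*=TU(C_k)\ge q^{3\rho hn-1}$. The bound (\ref{eq:need}) follows from (\ref{eq:masses}), since $\beta_k\ge y_*+2h$.

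Now suppose that $V=\{z\}$. From a state of $B$ at Hamming distance $i\ge1$ from $z$, the kernel $K_{j,\eta}$ moves one step closer to $z$ with probability at least $(1-v)i/(2nq)$. At $z$ it holds with probability at least $(1-v)/2$. Since $n^R/R!\le e^n$, for every $x\in B$ we get
\[
K_{j,\eta}^R(x,z)\ge\prod_{i=1}^R\frac{(1-v)\,i}{2nq}\ge c_1^nq^{-R}.
\]
By stationarity,
\begin{equation}
\label{eq:seed}
\Phi_j(\eta)(z)\ge c_1^nq^{-R}\,\Phi_j(\eta)(B)\qquad\mbox{for all }j\ge1\mbox{ and all }\eta.
\end{equation}
This time let $j_0:=\lceil\rho(3-y+2h)n\rceil$, and define
\[
(A_j,\ell_j):=\begin{cases}
\big(B,\;q^{R-n}(v/2)^jg_B^j\big)&:\;j<j_0,\\[2pt]
\big(\{z\},\;c_1^nq^{-n}(v/2)^jg_B^{j_0}g_z^{j-j_0}\big)&:\;j_0\le j\le j_1.
\end{cases}
\]
For $j\ge1$, the kernel $M_j$ leaves $B$ with probability at most $1/g_B$. For $j>j_0$ and large $n$, it leaves $z$ with probability at most $q^{-5\rho j}\le1/g_z$. So the sequence is admissible, by Lemma \ref{lem:grow}(a) together with (\ref{eq:seed}) at $j=j_0$. The minimum $\ell_*$ is $\ell_0$ or $\ell_{j_0}$, and
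\[
T\ell_0\ge q^{\rho n/2},\qquad
T\ell_{j_0}\ge(c_1v/2)^nq^{-\rho(3-y+h)n+(1-5\rho)j_0}\ge(c_1v/2)^nq^{(\rho h-20\rho^2)n}.
\]
Since $h=1000\rho$, the quantity $1/(T\ell_*)$ is negligible. Finally,
\[
g_z^L\ell_{j_1}\ge(c_1v/2)^nq^{20\rho^2n-5\rho j_0}\ge(c_1v/2)^nq^{W(y-2h)n-1},
\]
which is (\ref{eq:need}).

\vspace{0.3em}
\emph{Step 3: all times at once.} Put $\tau_0:=t$ and $\tau_{i+1}:=\lceil\tau_i/2\rceil$, stopping at the first term that is at most $T$. This gives $O(n)$ times in $[T/2,t]$. Let $\Lambda:=q^{5\rho^2hn}$, and let $\Omega$ be the event that at each of these times
\[
Y_{\tau_i}(V^c)\le\Lambda\,q^{W(y_*)n}\qquad\mbox{and}\qquad Y_{\tau_i}(V)\ge c_2^n\Lambda^2q^{W(y_*)n}.
\]
By (\ref{eq:losers}), Markov's inequality and (\ref{eq:winner}), $\PP(\Omega^c)$ is negligible. Numbers of visits increase with time, and $t_n=o(T)$. So for $\tau_{i+1}\le s\le\tau_i$ we have $\frac13\eta_{j_1,\tau_{i+1}}\le\eta_{j_1,s}\le3\eta_{j_1,\tau_i}$. The lemma follows with $\theta:=9c_2^{-n}/\Lambda$. $\Box$

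\pf{Proposition \ref{prop:winner}}
We must show that the last $L$ levels preserve the lead of $V$. The danger comes from times before $T$, when another cell may have been ahead, because those times remain in every history. Take $q$ so large that $\theta\le1$, and for $j_1\le j\le n$ put
\[
\psi_j:=g^{n-j}(\one_{V^c}-\theta\one_V).
\]
These functions are constant on cells and bounded by $\Gamma^L$ in absolute value. Since $\eta(g)\ge1$, for $j>j_1$ we have
\begin{equation}
\label{eq:cone}
\eta^g(\psi_j)=\eta(\psi_{j-1})/\eta(g)\le\big(\eta(\psi_{j-1})\big)_+ .
\end{equation}
For $1\le s\le t$ define
\[
\Delta_j(s):=\Gamma^{-L}\,\E\big[(\eta_{j,s}(\psi_j))_+;\Omega\big],\qquad
\Delta'_j(s):=\Gamma^{-L}\,\E\big[(\Phi_{j,s}(\psi_j))_+;\Omega\big].
\]
By Lemma \ref{lem:score}, $\Delta_{j_1}(s)=0$ for $s\ge T$. Hence $\Delta_{j_1}(s)\le(T/s)^{1/2}$ for all $s\le t$.

Let $j>j_1$. By (\ref{eq:cone}) and both parts of Lemma \ref{lem:select}, with $\Gamma'=\Gamma$,
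\[
\Delta'_j(s)\le\Delta_{j-1}(s)+(2\Gamma/v)\,\E\,\Phi_{j,s}(\chi_j).
\]
An edge between different cells either has an endpoint in $H$, or joins $z$ to $B\setminus\{z\}$. So (\ref{eq:flux}) gives $m_j(\chi_j)\le U(H^c)+g_B^nq^{-n}\lesssim q^{-4\rho n}$. By Lemma \ref{lem:dom} and (\ref{eq:track1}), $\E\,\Phi_{j,s}(\chi_j)\lesssim q^{-4\rho n}+1/s$. Moreover, by convexity and by (\ref{eq:track2}) applied to each of the $N+3$ cells, $\Delta_j(s)$ is at most $s^{-1}\sum_{u=1}^s\Delta'_j(u)$ plus an error $\lesssim s^{-1/2}$.

Now $T$ is exponentially large and $T/s\ge q^{-\rho hn}$. So for large $n$ these errors add up to at most $(T/s)^{1/2}$, and we obtain
\[
\Delta'_j(s)\le\Delta_{j-1}(s)+(T/s)^{1/2},\qquad
\Delta_j(s)\le\frac1s\sum_{u=1}^s\Delta_{j-1}(u)+(T/s)^{1/2}.
\]
By (\ref{eq:avg}) and induction, both are at most $3^{j-j_1}(T/s)^{1/2}$. Therefore
\[
\Gamma^L\max\big(\Delta_n(t),\Delta'_n(t)\big)\le q^2\,3^n\,q^{(100\rho^2-\rho h/2)n},
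\]
which is negligible because $h=1000\rho$. Every distribution $\sigma$ satisfies $\sigma(V^c)\le\theta+(\sigma(\psi_n))_+$. So $\E\,\eta_{n,t}(V^c)$ and $\E\,\Phi_{n,t}(V^c)$ are negligible, and (\ref{eq:track1}) finishes the proof. $\Box$

\pf{Theorem \ref{thm:pattern}}
By (\ref{eq:masses}), $1-\pi(z)$ is negligible. Fix $q$ so large that, for large $n$, this quantity and those in Proposition \ref{prop:winner} are at most $2^{-n-1}$. For any distribution $\sigma$ we have
\begin{align*}
\|\sigma-\pi\|&\le\sigma(V^c)+1-\pi(z)&&\mbox{if }V=\{z\},\\
\|\sigma-\pi\|&\ge\pi(z)-\sigma(V^c)&&\mbox{if }V=C_k .
\end{align*}
Apply this to $\sigma=\D(X^{(n)}_t)$ and to $\sigma=\eta_{n,t}$. $\Box$

\section{A cautionary example for the whole process}
\label{sec:two}

In this section we prove Theorem \ref{thm:profile}. The parameters of the previous section are redefined. After truncating $f$ to $[\delta/2,1-\delta/2]$, it suffices to prove the bounds with error $\delta/2$ for a function with $0<f<1$. Let $\omega:=(1-f)/f$. We will arrange that $\pi$ is concentrated on one state $z$, and that the odds of finding level $n$ at $z$ are close to $\omega(y)$.

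Let $h\in(0,1/100)$. Choose $N$ so that $\omega(y)/\omega(y')\le1+h$ whenever $|y-y'|\le1/N$. For $0\le i\le N$ put
\[
w_i:=(1+h)^i,\qquad u_i:=\omega(i/N)\,w_i^2,\qquad c_i:=w_i-w_{i-1},\qquad\kappa_i:=(u_i-u_{i-1})/c_i,
\]
where $w_{-1}=u_{-1}:=0$. For $i\ge1$ we have $1+h\le u_i/u_{i-1}\le(1+h)^3$. So all the $\kappa_i$ are positive, and
\begin{equation}
\label{eq:steps}
c_i\le hw_i,\qquad\kappa_ic_i\le3hu_i\qquad\mbox{for }i\ge1 .
\end{equation}
Put $Z:=(w_N+u_N)/h$ and $\zeta:=vh/8$. Time is parametrized as $t=q^{\zeta yn}$, so that $b=\zeta\log q$. With these constants fixed, we take $q$ large and then $n$ large. We write $o_q(1)$ for a quantity that tends to zero, uniformly in $y\in[\delta,1]$, when first $n\to\infty$ (in the sense of $\limsup$) and then $q\to\infty$.

Let $z:=(1,\dots,1)$. For $1\le k\le N$ let
\[
d_k:=\lceil\zeta kn/N\rceil,\qquad C_k:=\{x:x_i=k+1\mbox{ for }i\le d_k\}.
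\]
Let $g$ equal $g_k:=(c_kq^{d_k})^{1/n}$ on $C_k$, equal $g_z:=qZ^{1/n}$ at $z$, and equal $g_0:=1$ on the remaining set $C_0:=H$. These are the cells. We have
\[
m_n(C_0)\le c_0=1,\qquad m_n(C_k)=c_k\quad(k\ge1),\qquad m_n(z)=Z,
\]
so $\pi(z)\ge1-h$. For $k\ge1$ we have $2\le\frac12q^{\zeta/N}\le g_k\le2q^\zeta$, and $q\le g_z\le2q$. It follows that
\begin{equation}
\label{eq:rare2}
\bar m_j\ge2\bar m_{j-1},\qquad\sum_{j<n}\bar m_j\le2\bar m_{n-1}\le4(w_N+Z)\,q^{-\zeta/N}=o_q(1).
\end{equation}

We obtain $P^{(n)}$ from $M_n$ by adding jumps to and from $z$. For $0\le i\le N$ and $x\in C_i$, put
\[
P^{(n)}(x,z):=M_n(x,z)+p_i,\qquad P^{(n)}(z,x):=M_n(z,x)+p_i\frac{\pi(x)}{\pi(z)},\qquad p_i:=\frac{v\,\kappa_i}{(1-v)g_z}.
\]
The added mass is taken from the holding probabilities. The total mass added in row $z$ is
\begin{equation}
\label{eq:back}
\sum_{i=0}^Np_i\,\frac{m_n(C_i)}{Z}=\frac{v\,r}{(1-v)g_z}\qquad\mbox{for some }0\le r\le\frac{u_N}Z\le h .
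\end{equation}
For large $q$, the mass added in each row is at most $1/4$. So $P^{(n)}$ is a $\pi$-reversible Markov kernel. It satisfies $P^{(n)}(x,z)\ge\min_ip_i$ for every $x$, so its mixing time is bounded in $n$.

Each cell $C_i$ that the hotter levels discover has two effects on level $n$. It supplies proposals that pull level $n$ away from $z$, and it offers a route back to $z$. The numbers $\kappa_i$ set the balance between the two.

\begin{prop}
\label{prop:odds}
For $t=q^{\zeta yn}$ with $y\in[\delta,1]$,
\[
\PP\{X^{(n)}_t\ne z\}=f(y)+O(\sqrt h)+o_q(1),
\]
where the constant in $O(\sqrt h)$ is absolute.
\end{prop}

For the joint law we also need the other levels to be nearly independent.

\begin{lemma}
\label{lem:indep}
For the same times, $\|\D(X^{(0)}_t,\dots,X^{(n-1)}_t)-U^{\otimes n}\|=o_q(1)$.
\end{lemma}

\pf{Lemma \ref{lem:indep}}
Identify $[q]$ with $\mathbb{Z}_q$. A Metropolis proposal then adds to the current state a random increment, possibly zero, that is independent of the state. Define a process $\tilde X$ on levels $0,\dots,n-1$ that accepts every move. It uses the same starting states, path of level $0$, choices between the two types of move, history indices and increments as $X$. Let
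\[
e_j(s):=\PP\{X^{(j)}_s\in H,\;X^{(j)}_s\ne\tilde X^{(j)}_s\},\qquad e_j^*:=\sup_se_j(s).
\]
Then $e_0^*=0$. Moves from $H$ are always accepted. So a cross-temperature move that ends in $H$ was accepted, and in that case both processes copied the same history index. Also, a local move from a common state in $H$ keeps the processes together. Hence
\[
e_j(s+1)\le v\,e^*_{j-1}+(1-v)\big(e_j(s)+\bar m_j\big)\qquad\mbox{for }s\ge t_{j-1},
\]
and so $e_j^*\le e^*_{j-1}+\bar m_j/v$. By (\ref{eq:rare2}), the probability that $X_t$ and $\tilde X_t$ differ at some level $j<n$ is at most $\sum_{j<n}(\bar m_j+e_j^*)\le6\bar m_{n-1}/v=o_q(1)$.

To study $\tilde X_t$, we trace its ancestry. Start a line at $(j,t)$ for each $j<n$. A line at $(j,s)$ with $j\ge1$ continues to $(j-1,s')$, where $s'$ is the history index used in the last cross-temperature move of level $j$ before time $s$. Then $\tilde X^{(j)}_s$ is $\tilde X^{(j-1)}_{s'}$ plus a sum of increments. Call level $j$ \emph{good} if all lines started at levels $\ge j$ reach it, at times that are at least $2^n$ and pairwise more than $n^2$ apart. This depends only on the random choices of the levels with index greater than $j$. We may assume $t\ge20^n$, so level $n-1$ is good.

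Reveal the choices level by level, from $n-1$ down, and stop at the first failure of one of the following three kinds. Suppose that level $j\ge1$ is good.

First, some line may find no cross-temperature move in the $n^2$ steps before its time. This has probability at most $n(1-v)^{n^2}$. Otherwise the lines use different moves. Given the times of these moves, their history indices are independent, and uniform on intervals with at least $2^{n-1}$ points.

Second, two of these indices, or one of them and $t$, may be within $n^2$ of each other. This has probability $O(n^42^{-n})$.

Third, an index may be below $2^n$. For a line at $(j,s)$, the conditional mean of $(s')^{-1/2}$ is at most $2\sqrt s/(s-n^2-t_n)\le3s^{-1/2}$. By iteration and Markov's inequality, a given line causes this failure at a given level with probability at most $3^n2^{n/2}t^{-1/2}\le(9/10)^{n/2}$.

So level $0$ is good with probability $1-o(1)$. The lines and the increments are independent of the path of level $0$, which is a stationary Gibbs sampler. In $n^2$ steps it refreshes every coordinate, except with probability at most $ne^{-n}$. Hence its states at the $n$ ends of the lines are jointly within $n^2e^{-n}$ of $U^{\otimes n}$. Adding the increments preserves $U^{\otimes n}$. $\Box$

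\pf{Proposition \ref{prop:odds}}
Let $k$ be an integer nearest to $Ny$. Write $\eta:=\eta_{n-1,t}$ and $\Phi:=\Phi_{n,t}$, and put
\[
Y_i:=g_i\,\eta(C_i),\qquad S_1:=\sum_{i=0}^kY_i,\qquad S_2:=\sum_{i=0}^k\kappa_iY_i .
\]

\emph{Step 1: the proposals to level $n$.} For $i>k$ we have $tU(C_i)\le q^{-\zeta n/(2N)}$, and $tU(z)\le q^{(\zeta-1)n}$. These sets have their boundaries in $H$. So by Lemma \ref{lem:dom}, with probability $1-o(1)$,
\begin{equation}
\label{eq:ev1}
\eta(z)=0\qquad\mbox{and}\qquad Y_i=0\mbox{ for all }i>k .
\end{equation}

Next let $1\le i<k$. The kernel $M_j$ leaves $C_i$ with probability at most $(d_i/2n)g_i^{-j}\le\zeta g_i^{-j}$. By Lemma \ref{lem:grow}(a), the sets $A_j:=C_i$ are admissible for $j\le n-1$ with
\[
\ell_j/\ell_{j-1}:=g_i\big/\big(1+\zeta g_i^{1-j}/v\big)\ge1 .
\]
Since $g_i\ge2$ and $2\zeta/v=h/4$, we get $(1-h/4)c_i\le g_i\ell_{n-1}\le c_i$. Also $t\ell_*=tU(C_i)\ge q^{\zeta n/(2N)-1}$. So Lemma \ref{lem:grow}(b) and (\ref{eq:rare2}) give
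\[
\E(1-Y_i/c_i)_+\le h/4+o_q(1)\le h/2 .
\]
By Lemma \ref{lem:dom}, $\E Y_i\le c_i$. Therefore $\E|Y_i-c_i|\le2\E(c_i-Y_i)_+\le hc_i$. The same bound holds for $i=0$, because $\E|Y_0-1|\le\bar m_{n-1}$.

If $k\ge1$, the cell $C_k$ may be only partly discovered, and we just use $\E|Y_k-c_k|\le2c_k$. Together with (\ref{eq:steps}), these bounds give $\E|S_1-w_k|\le3hw_k$ and $\E|S_2-u_k|\le7hu_k$. So with probability at least $1-10\sqrt h$,
\begin{equation}
\label{eq:ev2}
|S_1/w_k-1|\le\sqrt h\qquad\mbox{and}\qquad|S_2/u_k-1|\le\sqrt h .
\end{equation}

Let $\chi(x)$ be the probability that $M_n$ moves $x$ out of its cell. By (\ref{eq:flux}), $m_n(\chi)\le U(H^c)$, which is exponentially small in $n$, as is $1/t$. By Lemma \ref{lem:dom} and (\ref{eq:track1}), with probability $1-o(1)$,
\begin{equation}
\label{eq:ev3}
\Phi(\chi)\le1/n .
\end{equation}

\emph{Step 2: the stationary distribution of level $n$.} Assume (\ref{eq:ev1}), (\ref{eq:ev2}) and (\ref{eq:ev3}). Then $\eta(g)=S_1\in[1,2w_N]$. Let $\xi:=\Phi(z)$, and let $\phi$ be the restriction of $\Phi$ to $\X\setminus\{z\}$. The kernel $Q_\eta$ leaves $z$ with probability $S_1/g_z$. So by Lemma \ref{lem:select}(b),
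\[
\|\phi-\phi Q_\eta\|_\CC\le\frac{\Phi(\chi_n)}{v}+\frac{S_1}{g_z}\le\frac1{vn}+\frac Cq,
\]
where $C$ does not depend on $q$ or $n$. Both $\phi$ and $\eta$ are supported on $\{g\le2q^\zeta\}$, and $\zeta<1$. Hence Lemma \ref{lem:select}(a) gives
\begin{equation}
\label{eq:cells}
\Phi(C_i)=(1-\xi)\,Y_i/S_1+o_q(1)\qquad\mbox{for }0\le i\le N .
\end{equation}

Now equate the stationary flows of $K_{n,\eta}$ out of $z$ and into $z$. Cross-temperature moves carry $v\xi S_1/g_z$ out and nothing in. By (\ref{eq:back}), the added jumps carry $v\xi r/g_z$ out, and they carry $(v/g_z)\sum_i\kappa_i\Phi(C_i)$ in. Metropolis moves carry at most $1/n$ in each direction. Multiplying by $g_z/v$ and using (\ref{eq:cells}), we get
\[
\xi\,(S_1+r)=(1-\xi)\,S_2/S_1+o_q(1).
\]
Since $S_1\ge1$, this gives $\xi=\omega'/(1+\omega')+o_q(1)$, where
\[
\omega':=\frac{S_2}{S_1(S_1+r)}=\frac{u_k}{w_k^2}\big(1+O(\sqrt h)\big)=\omega(y)\big(1+O(\sqrt h)\big).
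\]
The function $x/(1+x)$ is Lipschitz in $\log x$, so $\xi=1-f(y)+O(\sqrt h)+o_q(1)$. Taking expectations and using (\ref{eq:track1}) proves the proposition. $\Box$

\pf{Theorem \ref{thm:profile}}
Since $\pi(z)\ge1-h$,
\[
\|\D(X^{(n)}_t)-\pi\|\ge\PP\{X^{(n)}_t\ne z\}-h .
\]
The middle inequality of the theorem holds because projection does not increase total variation. For the last one, note that $\pi_j\ge U/m_j(\X)$ and $m_j(\X)\le1+\bar m_j$, so that $\|\pi_j-U\|\le\bar m_j$. Compare both $\D(X_t)$ and $\Pi$ with the product of $U^{\otimes n}$ and the point mass at $z$. By Lemma \ref{lem:indep} and (\ref{eq:rare2}),
\[
\|\D(X_t)-\Pi\|\le\PP\{X^{(n)}_t\ne z\}+h+o_q(1).
\]
Apply Proposition \ref{prop:odds}, choosing first $h$ small and then $q$ large. $\Box$

\section{Convergence diagnostics}
\label{sec:diag}

Barta \cite[section 7]{Barta} argued that diagnostics which compare independent runs, such as that of Gelman and Rubin \cite{GR}, deserve less trust for interacting tempering than for Markov chains, because forgetting does not imply convergence. He expected diagnostics based on a single run to keep their usual validity. Our examples show a limitation that both kinds share.

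Take $I_0=[0,1/3]$ and $I_1=[2/3,1]$ in Theorem \ref{thm:pattern}. The proof gives
\[
\PP\{X^{(n)}_t\ne z\}+1-\pi(z)\le2^{-n}
\]
throughout the first period. Collect up to $2^{n/2}$ outputs at fixed times in that period, from one run or from several runs with uniform starts. By a union bound, their joint law is within $2^{-n/2}$ of that of independent draws from $\pi$. Any test of these outputs, even one that knows $\pi$, therefore behaves essentially as it would on an exact sample.

A positive verdict here is correct, unlike the false positives caused by metastability. For a Markov chain, a correct verdict would cover all later output too. In this example, both the output and its running empirical distribution are almost entirely on a set of exponentially small target probability throughout the second period. So under (A) alone, knowing that interacting tempering has converged at one time does not justify using its output at all later times.

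\end{document}
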